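# The Planar Euclidean Bottleneck Steiner Tree Problem: A Single-Exponential Algorithm and the Limits of Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given $p$ terminals and a budget $k$, the Euclidean bottleneck Steiner tree problem (EBSTP) seeks at most $k$ Steiner points for which the longest edge of a spanning tree is as short as possible. The best known exact algorithm in the plane takes $k^{O(k)}p^{O(1)}$ operations on real numbers. We solve the planar problem in $2^{O(k)}\,p\,B^{O(1)}$ bit operations, where $B$ is the bit length of a coordinate, and we prove two lower bounds. First, unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$, the problem has no polynomial kernel, and no polynomial-time rule can reduce the roughly $pk$ Steiner-incident edges of its mixed-integer formulations to $p^{1-\gamma}k^{O(1)}$, for any $\gamma>0$. This gives a worst-case negative answer to a challenge of Braun, Fampa, Maculan and Pinto. Second, an algorithm that is subexponential in $k$, or even in $p+k$, would give a subexponential algorithm for Subset Sum. Both lower bounds come from a family of instances whose optimal trees add numbers and can amplify their sum exponentially.

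## 1 Introduction

The Euclidean bottleneck Steiner tree problem (EBSTP) models the design of networks in which the longest link is the limiting factor [Sarrafzadeh and Wong, 1992]. We study its exact solution in the plane. The input consists of $p$ terminals and an integer $k$. The goal is a tree on the terminals and at most $k$ further points whose longest edge has minimum length.

Wang and Du [2002] proved the problem NP-hard. Bae et al. [2010] solved it in time $O(p\log p)$ for $k=1$ and $O(p^2)$ for $k=2$, and Bae et al. [2011] obtained $f(k)(p^k+p\log p)$ in general. Bandyapadhyay et al. [2024] showed fixed-parameter tractability, with running time $k^{O(k)}p^{O(1)}$. Woo and Shin [2026] use this bound, alongside a $p^{O(p)}$ algorithm, to minimize the number of Steiner points for a prescribed edge length.

Braun et al. [2026] approach the EBSTP by mixed-integer second-order cone programming. Their preprocessing leaves at most $p-1$ terminal–terminal edges, but it keeps all $pk$ terminal–Steiner edges, and their solve times grow quickly with $k$. They list the elimination of Steiner-incident edges as an open challenge (C3), and they ask how the dependence on $k$ relates to parameterized complexity.

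Planar graphs suggest optimistic answers. There, the Steiner tree problem parameterized by the size of the tree has a polynomial kernel and a subexponential algorithm [Pilipczuk et al., 2018]. We show that the EBSTP behaves differently. Our contributions are as follows.

- We give a deterministic exact algorithm that uses $2^{O(k)}\,p\,B^{O(1)}$ bit operations (Theorem 3.4). It is single-exponential in the budget and, apart from the cost of arithmetic, linear in the number of terminals.
- We reduce Subset Sum with $n$ numbers to planar instances with $p,k=O(n)$ (Theorem 5.2). The exponent $O(k)$ is therefore optimal unless Subset Sum can be solved in time $2^{o(n)}$ times a polynomial.
- We prove that instances cannot be compressed in polynomial time to $p^{1-\gamma}(k+B)^{O(1)}$ bits unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$ (Theorem 5.4). Under the same assumption, no edge-elimination rule can lower the exponent of $p$ in the number of Steiner-incident edges (Corollary 5.5).

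Several ingredients come from earlier work. Propagating feasible regions through a tree whose nodes are confined to grid cells is the method of Bandyapadhyay et al. [2024], who build on Bae et al. [2011] and prove a single-exponential bound on the complexity of the regions. We add a smaller enumeration, and a strip representation that controls both the dependence on $p$ and the algebraic degree.

For the additive objective, Rubinstein et al. [1997] and Bhore et al. [2026] encode sums by small displacements of terminals. The projection identities behind such arguments go back to Maxwell; see Gilbert and Pollak [1968]. The kernel bound uses the composition method of Bodlaender et al. [2009] and Fortnow and Santhanam [2011]. The new parts of the lower bounds are the rigid instances of Section 4 and the amplification of Section 5.3.

Section 2 fixes the terminology and states the external results we use. Section 3 presents the algorithm. Section 4 constructs the rigid instances, and Section 5 derives the lower bounds. Section 6 lists open questions.

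**Notation and symbols.**

| Symbol | Description |
|---|---|
| $p$, $k$ | number of terminals, Steiner budget |
| $B$ | maximum bit length of a rational input number |
| $L^\star_{\le k}$ | optimal value of the EBSTP |
| $c$ | number of clusters |
| $\mathbb D$ | closed unit disc centered at the origin |
| $w_1,\dots,w_n$ | positive integers of a Subset Sum instance |
| $w$, $w(I)$ | their total, and their sum over $I\subseteq\{1,\dots,n\}$ |

## 2 Problem definition and basic properties

The terminals are $p\ge2$ distinct rational points of $\mathbb R^2$, so $\log p=O(B)$. The value $L^\star_{\le k}$ is the least possible length of a longest edge in a tree on the terminals and at most $k$ Steiner points. The *decision problem* asks whether $L^\star_{\le k}\le L$ for a given rational $L>0$. After scaling we may take $L=1$.

A *cluster* is a connected component of the graph that joins two terminals when their distance is at most $1$. A *network* is a tree whose nodes are all the clusters and some Steiner points. Each of its edges is a segment of length at most $1$, from a Steiner point either to another Steiner point or to a terminal of a cluster.

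**Lemma 2.1.** *We have $L^\star_{\le k}\le1$ if and only if there is a network with at most $k+c-1$ edges.*

*Proof.* Both conditions say that at most $k$ points can be added to the terminals so that the graph of distances at most $1$ becomes connected. Indeed, a network with $s$ Steiner points has $s+c-1$ edges. ∎

We use two published results.

**Theorem 2.2** (Basu et al. [2006, Theorem 14.16]). *Let $F(x,y)$ be an integer polynomial of degree at most $4$ with $\beta$-bit coefficients, where $x\in\mathbb R^a$ and $y$ has at most two coordinates. A quantifier-free description of $\{y:\exists x\ F(x,y)=0\}$ can be computed in $2^{O(a)}\beta^{O(1)}$ bit operations. Its polynomials have degree $2^{O(a)}$ and coefficients of $2^{O(a)}\beta$ bits. Moreover, for first-order formulas with a fixed number of variables, quantifier elimination takes time polynomial in the formula size, the degrees and the bit length.*

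The first statement also covers $O(a)$ inequalities of degree at most two: add squared slack variables, and sum the squares of the resulting equations.

**Theorem 2.3** (Dell and van Melkebeek [2014], complementary witness lemma). *Let $\mathcal L$ be a language and let $r(s)$ be polynomially bounded. Suppose that a polynomial-time algorithm maps every tuple of $r=r(s)$ strings of length $s$ to $O(r\log r)$ bits that determine whether at least one of the strings lies in $\mathcal L$. Then $\mathcal L\in\mathsf{coNP}/\mathrm{poly}$.*

## 3 A single-exponential algorithm

### 3.1 Patterns

We first treat the decision problem with $L=1$. Cover the plane by a grid of closed square *cells* of side $\kappa$, a sufficiently small rational constant.

A *pattern* $\Pi$ is a rooted tree that consists of between $1$ and $k$ *Steiner nodes*, each with at most six children, and at least one *terminal leaf*. Every node $v$ is assigned a cell $Q_v$. Cells of adjacent nodes are at distance at most $1$, and the cell of a terminal leaf contains a terminal.

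The pattern is *feasible* if every node can be placed in its cell, with the terminal leaves at terminals, so that all edges have length at most $1$. The terminals in one cell belong to one cluster. Thus $\Pi$ determines the set $C(\Pi)$ of clusters that it connects.

**Lemma 3.1.** *Let $c\ge2$. Then $L^\star_{\le k}\le1$ if and only if there are feasible patterns, with at most $k$ Steiner nodes in total, whose sets $C(\Pi)$ form a connected hypergraph on all clusters. In that case $c\le6k$.*

*Proof.* Sufficiency is immediate. For necessity, take a Euclidean minimum spanning tree of the terminals and the Steiner points of a solution. Its edges have length at most $1$, and its degrees are at most six. Each component of the subgraph induced by the Steiner points, together with its adjacent terminals, gives a feasible pattern. Every cluster is adjacent to a Steiner point, so $c\le6k$. ∎

Let $p_\Pi$ be the number of terminals in the cells of the terminal leaves of $\Pi$, counted with multiplicity. There are $2^{O(k)}$ underlying trees, and the cell of a node has $O(1)$ possible positions relative to the cell of a neighbor. Hence each terminal occurs in $2^{O(k)}$ patterns, and

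$$\sum_\Pi p_\Pi=2^{O(k)}p. \tag{1}$$

### 3.2 Feasible regions and their envelopes

Fix a pattern. A *choice* $\pi$ at a node $v$ selects one terminal in the cell of each terminal leaf of the subtree of $v$. Let $F_v(\pi)\subseteq Q_v$ be the set of positions of $v$ in the feasible placements of that subtree that use $\pi$. This set is compact and convex. Put $F_v:=\bigcup_\pi F_v(\pi)$. For a Steiner node $u$,

$$F_u=Q_u\cap\bigcap_{v\text{ child of }u}(F_v+\mathbb D), \tag{2}$$

and the same identity holds for each fixed choice.

Call a child $v$ of $u$ *near* if the centers of $Q_u$ and $Q_v$ are within $1/2$ of each other, and *far* otherwise. For a near child, every nonempty $F_v(\pi)$ satisfies $Q_u\subseteq F_v(\pi)+\mathbb D$.

We handle all far children of $u$ in one coordinate system. Fix seven pairwise nonparallel rational unit vectors. There is a constant $\varphi>0$ such that any direction is within angle $\varphi$ of being perpendicular to at most one of them. So one of the seven is at least $\varphi$ away from perpendicular to all the vectors between the center of $Q_u$ and the centers of the far children. Take it as the vertical direction at $u$.

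If $\kappa$ is small, each far child $v$ then has the following property. For all $x\in Q_u$ and $y\in Q_v$, we have $|x_1-y_1|<1$, and $x_2-y_2$ has a fixed nonzero sign. We describe the positive case; the other is its mirror image.

Let $J_u$ be the projection of $Q_u$ to the horizontal axis. For a nonempty compact set $K\subseteq Q_v$, define the continuous function

$$f_K(t):=\max_{y\in K}\Bigl(y_2+\sqrt{1-(t-y_1)^2}\Bigr),\qquad t\in J_u .$$

A point $x\in Q_u$ lies in $K+\mathbb D$ exactly when $x_2\le f_K(x_1)$. The next lemma is a form of the pseudo-disc property of Kedem et al. [1986].

**Lemma 3.2.** *Let $K_1,\dots,K_s\subseteq Q_v$ be nonempty compact sets such that each $K_i^\circ:=K_i\setminus\bigcup_{j<i}K_j$ is convex. Label $t\in J_u$ by the least $i$ that maximizes $f_{K_i}(t)$. Then $J_u$ splits into at most $2s-1$ intervals of constant label.*

*Proof.* A sequence on $s$ symbols with no immediate repetition and no subsequence $a,b,a,b$ has length at most $2s-1$. So suppose that $t_1<t_2<t_3<t_4$ have labels $a,b,a,b$, with $a\ne b$.

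Let $K=\bigcup_iK_i$ and $x^j=(t_j,f_K(t_j))$. Let $y^j$ attain the maximum at $t_j$ in the set named by the label. Then $y^j$ is a nearest point of $K$ to $x^j$, at distance $1$. By the tie-breaking rule, $y^1,y^3\in K_a^\circ$ and $y^2,y^4\in K_b^\circ$. Hence the segments $y^1y^3$ and $y^2y^4$ are disjoint subsets of $K$.

The segment $x^jy^j$ meets $K$ only at $y^j$. Each of its points has $y^j$ as a nearest point of $K$, and the nearest point is unique except possibly at $x^j$. Two such segments with different ends in $K$ are therefore disjoint.

It follows that the paths $x^1y^1y^3x^3$ and $x^2y^2y^4x^4$ are disjoint. Both lie in $K+\mathbb D$, while the open upward rays from the points $x^j$ lie outside it. Attaching these rays gives two disjoint plane curves whose ends alternate at infinity. This contradicts the Jordan curve theorem. ∎

### 3.3 Testing a pattern

**Proposition 3.3.** *Whether a pattern $\Pi$ is feasible can be decided in $2^{O(k)}p_\Pi B^{O(1)}$ bit operations. If it is, a feasible choice is found within the same bound.*

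*Proof.* For each Steiner node $u$ we compute a subdivision of $J_u$ into closed intervals. Each interval carries a choice $\pi$ such that $F_u$ and $F_u(\pi)$ agree in the vertical strip over it. The nonempty intersections of $F_u$ with these strips are convex, and we call them the *slices* of $u$. The slices of a terminal leaf are the individual terminals in its cell. Listed from left to right, any consecutive slices satisfy the hypothesis of Lemma 3.2.

Let $s_v$ be the number of slices of $v$. If some $s_v$ is zero, the pattern is infeasible.

*Construction.* Let $v$ be a far child of $u$. Lemma 3.2 divides $J_u$ into fewer than $2s_v$ intervals, on each of which $f_{F_v}=f_K$ for one slice $K$. If $K$ carries the choice $\pi$, then $K\subseteq F_v(\pi)\subseteq F_v$. Thus $f_{F_v}=f_{F_v(\pi)}$ on that interval and, by continuity, on its closure.

Overlay these subdivisions for all far children. For each near child, use any choice with a nonempty region. By (2), this gives the required subdivision at $u$, and it has at most $1+2\sum_vs_v$ intervals. By induction, every subdivision has size $2^{O(k)}p_\Pi$.

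*Number of steps.* We compute the labeling of Lemma 3.2 by divide and conquer. Label the two halves of the list of slices, overlay the results, compare the two competing functions on each interval, and merge adjacent intervals with equal labels. The lemma applies to every sublist, so there are $O(s_v\log(2s_v))$ comparisons.

*Algebraic degree.* Call an algebraic number *short* if it is a root of a nonzero integer polynomial of degree $2^{O(k)}$ with $2^{O(k)}B$-bit coefficients. The breakpoints just computed depend on the strip boundaries of the child, so their degrees could grow from level to level. We prevent this by one scan before the overlay.

Moving from left to right, keep the current choice $\pi$ as long as $f_{F_v(\pi)}=f_{F_v}$. When this fails, switch to the choice $\pi'$ of the interval immediately to the right. The number of intervals does not increase. Each new breakpoint is a boundary point of $\{t:f_{F_v(\pi)}(t)=f_{F_v(\pi')}(t)\}$, whose definition involves no earlier breakpoint.

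Each $F_v(\pi)$ is a projection of a system of $O(k)$ inequalities of degree at most two in $O(k)$ variables. Theorem 2.2 describes it in the plane in $2^{O(k)}B^{O(1)}$ bit operations. It also shows that the new breakpoints are short, with constants independent of the level.

Every comparison or emptiness test above involves a bounded number of these planar sets, short numbers and variables. It therefore costs $2^{O(k)}B^{O(1)}$ as well. Finally, the pattern is feasible exactly when its root has a slice. ∎

### 3.4 From decision to optimization

**Theorem 3.4.** *In the plane, $L^\star_{\le k}$ (as an algebraic number) and the topology of an optimal tree can be computed deterministically in $2^{O(k)}\,p\,B^{O(1)}$ bit operations.*

*Proof.* Consider first the decision problem. Obtain the clusters from a Euclidean minimum spanning tree of the terminals, using $O(p\log p)$ arithmetic operations. Accept if $c=1$, and otherwise reject if $c>6k$. Sort the terminals by cell and test all patterns. By (1) and Proposition 3.3, this stays within the stated bound.

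For each set $C$ of clusters, record a feasible pattern with $C(\Pi)=C$ and the fewest Steiner nodes, if there is one. Form a digraph on the sets of clusters. It has an arc from $U$ to $U\cup C$ whenever $U\cap C\ne\emptyset$, weighted by the recorded number of Steiner nodes. By Lemma 3.1, the answer is positive exactly when the distance from a fixed singleton to the set of all clusters is at most $k$. The digraph has size $2^{O(k)}$.

For optimization, consider the topologies with at most $k$ Steiner points and at most $6k$ Steiner-incident edges. The squared optimal value of such a topology is either a squared distance between terminals, or the least $\lambda$ for which $O(k)$ inequalities $\|x_i-x_j\|^2\le\lambda$ are solvable. By Theorem 2.2, all these values are short. By the standard root separation bound, distinct values differ by at least $2^{-2^{O(k)}B}$.

After $2^{O(k)}B$ bisection steps we have a rational $L\ge L^\star_{\le k}$ for which $L^2-(L^\star_{\le k})^2$ is below this gap. The patterns found at $L$, together with the edges of the terminal spanning tree of length at most $L$, form a connected graph. Any spanning tree of this graph is a topology of value at most $L$, and is therefore optimal. Theorem 2.2 computes its value.

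All thresholds have $2^{O(k)}B$ bits, so the total cost is as claimed. ∎

Trying $k=0,1,2,\dots$ gives the same bound for minimizing the number of Steiner points under a prescribed edge length, where $k$ is now the optimum.

## 4 A rigid family of instances

We build instances in which an optimal network must follow a prescribed tree with $120^\circ$ angles. The only remaining freedom is one binary decision per item, together with very small movements of the tree.

### 4.1 Construction

Fix a sufficiently large multiple $m$ of $10$, and put

$$G=m^6,\qquad R=10G,\qquad D=m^7,\qquad \ell=m^8 .$$

Then fix $\sigma>0$ sufficiently small in terms of $m$. Neither constant depends on the input. The construction has parameters $n\ge1$, an even $M\ge0$, and $\ell_0\in\{0,1\}$.

**The frame.** For $0\le j\le M+2n+1$, let

$$v_j=(2\sqrt3\,\ell j,\,-2\ell)\ \text{ for even } j,\qquad v_j=(2\sqrt3\,\ell j,\,-4\ell)\ \text{ for odd } j,$$

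and let $v_j'$ be the mirror image of $v_j$ in the horizontal axis. These points are the *hubs*. Draw the segments $v_0v_0'$, $v_jv_{j+1}$ and $v_j'v_{j+1}'$, each of length $4\ell$. They form two zigzags joined at the left end.

Add segments so that three meet at $120^\circ$ at every hub. The one added at $v_0$ is the *root arm* $e_0$. It has length $\ell_0$, and its free end is the *root*. The others are *teeth*. They have length $\ell$, and their free ends are *tips*. The resulting tree is the *frame*, and all its segments are *arms*.

Orient the arms away from the root. Let $\ell_e$ and $d_e$ be the length and unit direction of arm $e$, with $d_{e_0}=(\sqrt3/2,1/2)$. At each hub, the incoming direction is the sum of the two outgoing directions. The *depth* and *offset* of a point with respect to $e$ are its coordinates along $d_e$ and along the left normal of $d_e$, measured from the start of $e$.

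**Single terminals.** Put a terminal at the root and at every tip. On each arm $e$, put a terminal at depth $iG$ and offset $1/(i+2)$ for every integer $i$ with $0<iG<\ell_e$. These last terminals are the *guides*.

**Stations.** For each item $j=1,\dots,n$, the teeth at $v_{M+2j}$ and $v'_{M+2j}$ are vertical and point at each other. They are the lower and upper *stations* of item $j$.

A *wire* is a row of terminals at spacing $1/4$ along a polygonal line. On each station, replace the guide at depth $\ell/2$ by two wires, given in (depth, offset) coordinates by

$$X:\quad (\tfrac\ell2,1)\to(\tfrac\ell2,\tfrac\ell2)\to(\tfrac{3\ell}2,\tfrac\ell2)\to(\tfrac{3\ell}2,\tfrac34),$$

$$Y:\quad (\tfrac\ell2,-\tfrac12)\to(\tfrac\ell2,-\tfrac\ell2)\to(\tfrac{3\ell}2,-\tfrac\ell2)\to(\tfrac{3\ell}2,-\tfrac34).$$

These wires leave the middle of the tooth on opposite sides and nearly meet beyond its tip. Finally, a straight wire $Z_j$ joins the two points that have coordinates $(\tfrac{3\ell}2+R+\tfrac14,\,0)$ with respect to the two stations of item $j$.

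**Budget.** The clusters are the root, the tips, the guides and the wires. Let $\Gamma$ be the number of remaining guides and let $N=\sum_e\ell_e$. Define $k$ by

$$k+c-1=N+\Gamma+n(R+5). \tag{3}$$

Since $m$ is constant, $p$, $c$, $N$ and $k$ are all $O(M+n)$.

**Perturbations.** An instance is *admissible* if it arises from this one as follows.

- Every terminal moves by at most $\sigma$.
- For the tips, the guides and the terminals of the wires $X$ and $Y$, the depth with respect to their own arm changes by at most $\sigma/c$.
- The root terminal moves by at most $\sigma/c$. If $\ell_0=1$, it may be replaced by any positive number of terminals within $\sigma/c$ of the root.

These changes preserve the cluster structure. Depths and offsets always refer to the unperturbed frame.

A set $I\subseteq\{1,\dots,n\}$ *loads* the lower station of each $j\in I$ and the upper station of each $j\notin I$. A *realization* of $I$ consists of a point $b_v$ for each hub $v$ and, for each arm $e$, a path of exactly $\ell_e$ segments of length at most $1$, such that:

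1. the path joins the points corresponding to the ends of $e$, which are points $b_v$, tip terminals or a root terminal;
2. its $i$th vertex is within $1/10$ of the point of $e$ at depth $i$, for $0\le i\le\ell_e$;
3. if $e$ is a loaded station, its middle vertex is within distance $1$ of a terminal on the first side of $X$.

**Proposition 4.1.** *An admissible instance satisfies $L^\star_{\le k}\le1$ if and only if some set $I$ has a realization.*

### 4.2 Proof of rigidity

In this subsection the constants in $O(\cdot)$ are independent of $m$, $\sigma$ and the instance.

Suppose first that $I$ has a realization. Its paths have $N$ edges in total. Each guide, each wire $Y$ and each loaded wire $X$ can be attached to them by one edge, which adds $\Gamma+3n$ edges. At the unloaded station of item $j$, put a Steiner point at $(\tfrac{3\ell}2+\tfrac12,0)$. Join it to $X$ and to $Y$ by one edge each, and to $Z_j$ by a path of $R$ edges. The total is (3), so Lemma 2.1 applies.

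For the converse, let $T$ be a network with the fewest edges, and assume that their number is at most (3). Then $T$ has the fewest Steiner points, and none of them is a leaf.

The *fence* of a segment, or of the boundary of a square, is the set of integer points within distance $2$ of it. A fence is connected by edges of length $1$. Every point within distance $1$ of the curve is within distance $1$ of its fence.

**Lemma 4.2.** *Every Steiner point of $T$ is within distance $D$ of a terminal.*

*Proof.* The terminals can be connected by segments of length at most $R+1$. Hence $T$ has no run of more than $R$ Steiner points of degree two. Otherwise we could delete the run and reconnect the two sides with at most $R$ points.

Suppose that a Steiner point $x$ is farther than $D$ from all terminals. All nodes within $D/2$ edges of $x$ are Steiner points in the square of side $D$ centered at $x$. They branch at least once every $R+1$ steps, so there are at least $2^{\lfloor D/(2R+2)\rfloor}=2^{\Omega(m)}$ of them.

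The square contains no terminal. Its Steiner points can therefore be replaced by the fence of its boundary, which has $O(m^7)$ points. This contradicts minimality. ∎

We now choose a segment of length $\ell/10$ in each of the following places:

- on every arm other than $e_0$, between depths $\ell/10$ and $\ell/5$;
- on the first side of every wire $X$ and $Y$, between distances $\ell/10$ and $\ell/5$ from the tooth;
- in the middle of every wire $Z_j$.

The rectangle of width $4D$ that has such a segment as its axis is a *corridor*. Terminals that are not guides of its own arm, or part of its own wire, are at distance $\Omega(\ell)$ from it. By Lemma 4.2, edges of $T$ can leave a corridor only through its short sides.

**Lemma 4.3.** *Every wire corridor has a cross-section that meets no edge of $T$. Every arm corridor has a cross-section that meets at most one.*

*Proof.* In a wire corridor, all Steiner points can be replaced by the fences of the two short sides, since the wire joins these fences. In an arm corridor, we also add a row of points at unit spacing along the axis. This row joins the fences and reaches the guides. By minimality, the corridor contains $O(D)$ Steiner points in the first case, and at most $\ell/10+O(D)$ in the second.

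A corridor meets $O(m^2)$ clusters. As $T$ is a tree, the same two bounds hold for the number of edges inside it. Take $\ell/10-O(1)$ cross-sections at unit spacing, away from the short sides and avoiding all terminals and Steiner points. Each edge meets at most one of them. Since $D=\ell/m$, the claim follows by averaging. ∎

Fix one such cross-section in each corridor, and call it a *gate*. The wire gates cut the $(D+2)$-neighborhood of the arms and wires into one *frame zone* and $2n$ *link zones*. The link zone of a station contains the outer portions of its wires $X$ and $Y$, half of $Z_j$, and no other terminal. Every edge of $T$ lies in a single zone.

Call a station *active* if the edges in its link zone connect $Z_j$ to $X$ or to $Y$. Call it *merged* if they connect $X$ to $Y$.

**Lemma 4.4.** *Exactly one station of each item is active.*

*Proof.* At least one is active, because $T$ is connected. The distance from $Z_j$ to $X\cup Y$ exceeds $R$, so the link zone of an active station has at least $R$ Steiner points.

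If both stations were active, delete the Steiner points in one of the two link zones. At most three components remain, and each contains a terminal of the frame zone. The terminals of that zone can be connected by segments of length at most $2G$. Thus at most $4G<R$ new points restore connectivity, a contradiction. ∎

Let $\mu$ be the number of merged stations, and let $\mu'$ be the number of those that are inactive. A link zone has at least $R+1$ edges if its station is active, at least $R+2$ if it is active and merged, and at least $2$ if it is only merged. Together the link zones therefore have at least $n(R+1)+\mu+\mu'$ edges.

Contract these edges. By Lemma 4.4, we obtain a tree $T_0$ on the Steiner points and clusters of the frame zone, in which the only identifications are those of $X$ with $Y$ at merged stations. Call a node of $T_0$ a *post* if it is not a Steiner point, a tip or the root cluster. There are $\Gamma+4n-\mu$ posts.

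Let $T_1$ be the smallest subtree of $T_0$ that contains the root cluster and all tips. Let $q$ be the number of posts on $T_1$, and let $s$ be the number of Steiner points of $T_0$ outside $T_1$. Each node outside $T_1$ accounts for one edge of $T_0$. The budget (3) therefore gives

$$|E(T_1)|-N+s+\mu'\le q. \tag{4}$$

The arm gates divide the frame zone into *parts*, one for each hub and one for each tip. The portions of $X$ and $Y$ in the frame zone lie in tip parts. Since $T_0$ is connected, every arm gate is crossed exactly once, and $T_0$ induces a subtree in every part.

Consequently $T_1$ has the shape of the frame. It consists of a branch node $b_v$ in the part of each hub $v$, and a path $T_1^e$ for each arm $e$. The path of $e_0$ may be trivial. In that case we identify $b_{v_0}$ with the root, at an error of at most $\sigma/c$.

Orient $T_1$ away from the root. An edge of $T_1^e$ with vector $z$ has *excess* $1-\langle z,d_e\rangle\ge0$. An edge of excess $x$ changes the offset by at most $\sqrt{2x}$. By the Cauchy–Schwarz inequality,

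$$a\text{ edges of total excess }x\text{ change the offset by at most }\sqrt{2ax}. \tag{5}$$

Now sum $\langle z,d_e\rangle$ over all edges of $T_1$. The displacements $b_v-v$ cancel, because the incoming direction at $v$ is the sum of the outgoing ones. A path may enter and leave a post of a station at different terminals, but their depths differ by at most $2\sigma/c$. The sum is therefore $N+O(\sigma)$, and (4) becomes

$$\operatorname{excess}(T_1)+s+\mu'\le q+O(\sigma). \tag{6}$$

Thus passing through a post saves one edge. We show that passing through $q\ge1$ posts costs at least $q+1$.

Call an arm $e$ *heavy* if the excess of $T_1^e$, plus the number of Steiner points outside $T_1$ within distance $G/3$ of a guide of $e$, exceeds $m^3$. A part is *bad* if its hub or tip is an end of a heavy arm, and *good* otherwise.

**Lemma 4.5.** *In a good part, no branch node is a post, and every post on $T_1^e$ belongs to the arm $e$.*

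*Proof.* This is clear for tip parts. Consider a good part with hub $v$. Each of its three paths has excess at most $m^3$, and hence $O(\ell)$ edges. By (5), each stays within $O(m^{5.5})$ of the ray from $b_v$ parallel to its arm, directed away from the hub.

Every guide of the three arms is within $m^3+1$ of a node of $T_1$. Otherwise its path to $T_1$ would begin with more than $m^3$ nearby Steiner points outside $T_1$.

Take an arm $e\ne e_0$ at $v$ and its three guides nearest to $v$. They are spaced about $G=m^6$ apart, so each of the two rays not parallel to $e$ passes within $O(m^{5.5})$ of at most one of them. Hence one of these guides is within $O(m^{5.5})$ of the ray parallel to $e$.

This holds for two nonparallel arms, so $\|b_v-v\|=O(m^{5.5})=o(G)$. Thus $b_v$ is not a guide, and no path comes near a guide of another arm. ∎

Cut $T_1$ at its posts into *pieces*, keeping each post as an end of the adjacent pieces. There are at least $q+1$ pieces. A piece is *good* if all its nodes lie in good parts. A *stretch* of a piece is its intersection with one path $T_1^e$.

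Consider a good piece with $\nu$ ends. By Lemma 4.5, each end has depth within $\sigma/c$ of an integer, with respect to the arm of its stretch. The cancellation at the hubs then shows that the excess of the piece is within $O(\nu\sigma/c)$ of an integer. Call the piece *taut* if this integer is zero.

For a hub $v$ of a taut piece and an arm $e$ at $v$, apply the same summation to the portion of the piece on the $e$-side of $b_v$. This gives

$$\langle b_v-v,d_e\rangle\in\mathbb Z+O(\sigma). \tag{7}$$

**Lemma 4.6.** *No taut piece has a post as an end.*

*Proof.* Suppose that a stretch of a taut piece, on arm $e$, ends at a post. By (5), the offsets of its two ends differ by $O(\sqrt{\sigma\ell})$. Before perturbation, the offset at the post is a nonzero rational number from a finite set that depends only on $m$. There are three possibilities for the other end.

- It is another post of $e$. Its unperturbed offset is then different, by construction.
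- It is a tip. Its unperturbed offset is then zero.
- It is a branch node. The unit normal of an arm is, up to sign, the difference of the other two outward unit directions divided by $\sqrt3$. By (7), the offset is then within $O(\sigma)$ of $\mathbb Z/\sqrt3$, a discrete set that contains no nonzero rational number.

In each case the two offsets differ by at least a positive constant depending only on $m$, minus $O(\sigma)$. This is a contradiction for small $\sigma$. ∎

*Completion of the proof of Proposition 4.1.* Suppose that $q\ge1$, so that every piece has a post as an end. Let $H$ be the number of heavy arms. Each part has $O(m^2)$ posts, so only $O(m^2H)$ pieces are not good. Good pieces use no edges of heavy arms, and by Lemma 4.6 none of them is taut. The pieces have $O(c)$ ends in total. Hence

$$\operatorname{excess}(T_1)+s\ \ge\ m^3H+\bigl(q+1-O(m^2H)\bigr)-O(\sigma)\ \ge\ q+1-O(\sigma),$$

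which contradicts (6).

So $q=0$. Now (6) gives $s=\mu'=0$ and $\operatorname{excess}(T_1)=O(\sigma)$. In particular, $T_1$ is a single taut piece.

We show by induction from the tips that $\|b_v-v\|=O(\sigma)$. If both outgoing paths at $v$ end within $O(\sigma)$ of the ends of their arms, then (5) gives $\|b_v-v\|=O(\sqrt{\sigma\ell})$. The integers in (7) must then be zero, and (7) gives the claim with a uniform constant.

It follows that $T_1^e$ has exactly $\ell_e$ edges, and that its $i$th vertex has depth $i+O(\sigma)$ and offset $O(\sqrt{\sigma\ell})$.

Finally, load the inactive station of each item. It is not merged, because $\mu'=0$, so its wire $X$ is a separate post. As $s=0$, this post is adjacent to a Steiner point of $T_1$. Only the middle vertex of its own tooth is close enough. We have obtained a realization. ∎

## 5 Lower bounds

From now on, constants may depend on $m$ and $\sigma$. Given $w_1,\dots,w_n$ and a small $\varepsilon>0$, we increase the offset of the first terminal of $X$, at both stations of item $j$, by

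$$h_j:=\sqrt{\ell\varepsilon w_j/2}.$$

We may also *tilt* some teeth that are not stations, by rotating the tip slightly about its hub. In this section, $d_e$ denotes the direction after tilting. At the end, all terminals are rounded to rational points, with error at most $\delta:=\varepsilon^3$.

### 5.1 Propagation of slack

Write $u_v=b_v-v$ at a hub. Put $u=0$ at the tips, and let $u$ at the root be the displacement of the root terminal used. For an arm $e$ from $a$ to $b$, put

$$\Delta_e=u_b-u_a,\qquad y_e=-\langle\Delta_e,d_e\rangle .$$

A path of $\ell_e>0$ segments of length at most $1$ can join the ends of $e$ exactly when $\|\ell_ed_e+\Delta_e\|\le\ell_e$, that is, when

$$y_e\ge\frac{\|\Delta_e\|^2}{2\ell_e}. \tag{8}$$

Rounding changes this threshold by $O(\delta)$. A loaded station needs slightly more.

**Lemma 5.1.** *There is a constant $C$ with the following property. Let $e$ be a loaded station of item $j$ with hub $v$. Suppose that $\varepsilon$, $h_j^2$ and $\|u_v\|$ are at most a sufficiently small $\rho$. For the path of $e$ in a realization to exist, the inequality $y_e\ge\varepsilon w_j-C\rho^{3/2}$ is necessary, and $y_e\ge\varepsilon w_j+C\rho^{3/2}$ is sufficient.*

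*Proof.* In (depth, offset) coordinates, write $b_v=(y_e,a)$, and let the middle vertex be $(\ell/2+z,h)$. Up to $O(\delta)$, the two halves of the path exist exactly when

$$\ell z\ge z^2+h^2,\qquad \ell(y_e-z)\ge(y_e-z)^2+(h-a)^2 .$$

Reaching $X$ requires $h\ge h_j-\delta$. Adding the two inequalities gives $y_e\ge2h_j^2/\ell-O(\rho^{3/2})$, and $2h_j^2/\ell=\varepsilon w_j$.

Conversely, take $z=y_e/2$ and $h=h_j+\rho$, and subdivide both halves evenly. Both inequalities hold with room for rounding if $C$ is large. The distance to the first terminal of $X$ is at most $\sqrt{\rho^2/4+(1-\rho)^2}+\delta<1$. ∎

Assign positive *tensions* $\tau_e$ to the arms by $\tau_{e_0}=1$ and

$$\tau_ed_e=\tau_{e'}d_{e'}+\tau_{e''}d_{e''}$$

at each hub with incoming arm $e$ and outgoing arms $e',e''$. Without tilting, all tensions equal $1$. Telescoping gives, for each arm $e$ starting at $a$,

$$\tau_e\langle u_a,d_e\rangle=\sum_{f\succeq e}\tau_fy_f, \tag{9}$$

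where $f$ ranges over $e$ and all its descendants.

The two outgoing arms at a hub are not parallel. So the values $y_e$, $e\ne e_0$, may be prescribed arbitrarily, and (9) then determines all hub displacements linearly. In the constructions below, all displacements are small and all segments are subdivided evenly, so condition 2 of a realization holds.

### 5.2 Reduction from Subset Sum

**Theorem 5.2.** *Subset Sum with $n$ numbers reduces in polynomial time to the planar decision problem with $p=O(n)$, $k=O(n)$ and $B=O(\log(2nw))$. Consequently, an algorithm for the planar EBSTP with running time $2^{o(p+k)}B^{O(1)}$ would solve Subset Sum in time $2^{o(n)}(\log 2w)^{O(1)}$.*

*Proof.* Let $t\in\{0,\dots,w\}$ be the target. Take $M=0$ and $\ell_0=0$, tilt nothing, and put $\varepsilon=(C_0nw)^{-4}$ for a large constant $C_0$. Let $e_1=v_0v_1$ and $e_2=v_0v_0'$. Displace the root terminal by the vector $u$ with

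$$\langle u,d_{e_1}\rangle=\varepsilon(t+\tfrac12),\qquad \langle u,d_{e_2}\rangle=\varepsilon(w-t+\tfrac12).$$

The instance is admissible. In any realization, $b_{v_0}$ is the root terminal. By (9), the values $y_e$ on the lower side and on the upper side sum to these two numbers, up to $\delta$.

Suppose that $I$ has a realization. By (8), every $y_e$ is at least $-O(\delta)$, so (9) bounds all displacements by $O(\varepsilon w)$. Lemma 5.1 now gives

$$\varepsilon w(I)\le\varepsilon(t+\tfrac12)+O\bigl(n(\varepsilon w)^{3/2}\bigr),$$

and the same inequality with $w-w(I)$ and $w-t$. The error term is below $\varepsilon/4$. Hence $w(I)=t$.

Conversely, let $w(I)=t$. Start with $y_e=\varepsilon w_j$ on the loaded station of each item $j$, and $y_e=0$ elsewhere. On each side, distribute the remaining $\varepsilon/2+O(\delta)$ equally among the arms. Each arm receives $\Omega(\varepsilon/n)$, which exceeds the further $O((\varepsilon w)^{3/2})$ required by (8) or Lemma 5.1. So $I$ has a realization. Proposition 4.1 completes the proof. ∎

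We state this result as a reduction, and not under the Exponential Time Hypothesis, because refutations of that hypothesis have been reported; see Bhore et al. [2026, Remark 1.6].

### 5.3 Testing many targets at once

We now give each of many targets its own root terminal. The curvature of the unit circle around that terminal tests whether a subset sum equals the target. This is a second-order effect, so it must dominate the second-order errors at the stations. Tilted teeth make this possible by magnifying displacements exponentially on the way to the root.

**Proposition 5.3.** *Given $w_1,\dots,w_n$ and targets $t_1,\dots,t_r\in\{0,\dots,w\}$, one can construct in polynomial time a planar instance with*

$$k,\ B\le(n+\log 2w)^{O(1)},\qquad p\le r+(n+\log 2w)^{O(1)},$$

*such that $L^\star_{\le k}\le1$ if and only if $w(I)\in\{t_1,\dots,t_r\}$ for some $I$.*

*Proof.* Let $g=g_0+(n+\lceil\log_2w\rceil)^2$ for a large integer constant $g_0$. Put

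$$\theta=2^{-g},\qquad M=2g^3,\qquad \eta=g^{-2},\qquad \ell_0=1 .$$

The notation $\tilde O(\cdot)$ hides factors polynomial in $g$ and $w$. Such factors are $\theta^{-o(1)}$.

*(i) Amplification.* At $v_j$ and $v_j'$, for $1\le j\le M$, tilt the tooth by the angle $\eta$ away from the other outgoing arm. The tip moves by $O(g^{-2})$, and its depth changes by $O(g^{-4})$. Since $c=O(g^3)$, this is admissible.

By the sine rule, the tension along the zigzag is multiplied at each of these hubs by

$$\frac{\sin(\pi/3+\eta)}{\sin(\pi/3-\eta)}\in[1+\eta,\,1+2\eta].$$

The tension of the tooth is between one and two times the incoming tension. All arms incident to a hub of index greater than $M$ therefore have a common tension $A$, with $\theta^{-2}\le A\le2^{O(g)}$. We set $\varepsilon:=\theta/A$, so that $\varepsilon\le\theta^3$.

*(ii) The linear solution.* For a set $I$, let $\bar y_e=\varepsilon w_j$ on the loaded station of each item $j$, and $\bar y_e=0$ on all other arms. Then $\sum_e\tau_e\bar y_e=\theta w$. Let $\bar u$ be the hub displacements determined by $\bar y$, and write $x=w(I)$.

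By (9), at the hubs of index at most $M$ the vector $\bar u$ depends on $I$ only through $x$, and the dependence is affine. With respect to the root arm, $\bar u_{v_0}$ has longitudinal component $\theta w$ and lateral component $\theta(w-2x)/\sqrt3$.

For a real parameter $\zeta$, extend $\bar u$ to the root by the components $(\theta w,\zeta)$, and define $\bar\Delta_e$ from $\bar u$. Let $E'$ be the set of arms that are not incident to a hub of index greater than $M$. Then

$$\Phi(x,\zeta):=\sum_{e\in E'}\tau_e\frac{\|\bar\Delta_e\|^2}{2\ell_e}=\theta^2\Psi(x)+\frac12\Bigl(\frac{\theta(w-2x)}{\sqrt3}-\zeta\Bigr)^2 .$$

The last term comes from the root arm. The function $\Psi$ is a convex quadratic polynomial with coefficients $\tilde O(1)$.

*(iii) The root terminals.* For each target $t$, let $\zeta_t$ solve the linear equation $\partial_x\Phi(t,\zeta_t)=0$. Then $\zeta_t=\tilde O(\theta)$, and

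$$\Phi(x,\zeta_t)\ge\Phi(t,\zeta_t)+\tfrac23\theta^2(x-t)^2\qquad\text{for all }x. \tag{10}$$

Put $\xi_t=\Phi(t,\zeta_t)+\theta^2/3$, which is $\tilde O(\theta^2)$. Create a root terminal with displacement $(\theta w+\xi_t,\ \zeta_t)$.

The instance is admissible. Its coordinates can be computed to accuracy $\delta=2^{-O(g)}$ in polynomial time, and the size bounds follow.

*(iv) A realization hits a target.* Suppose that $I$ has a realization that uses the terminal of target $t$. By (9),

$$\sum_e\tau_e(y_e-\bar y_e)=\xi_t. \tag{11}$$

Every $y_e$ is at least $-O(\delta)$. Hence all partial sums in (9) are $\tilde O(\theta)$, and both ends of each arm $e$ have displacement $\tilde O(\theta/\tau_e)$. At the stations this is $\tilde O(\varepsilon)$.

Lemma 5.1 thus applies with $\rho=\tilde O(\varepsilon)$. Its error, multiplied by the tension, is

$$A\cdot\tilde O(\varepsilon^{3/2})=\tilde O(\theta\varepsilon^{1/2})=\tilde O(\theta^{5/2}).$$

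So each term of (11) is at least $-\tilde O(\theta^{5/2})$, and therefore

$$\sum_e\tau_e|y_e-\bar y_e|=\tilde O(\theta^2). \tag{12}$$

Applying (9) to $y-\bar y$ gives $\Delta_e=\bar\Delta_e+\tilde O(\theta^2/\tau_e)$. Consequently,

$$\tau_e\|\Delta_e\|^2=\begin{cases}\tau_e\|\bar\Delta_e\|^2+\tilde O(\theta^3), & e\in E',\\[2pt] \tilde O(\theta^2/A)=\tilde O(\theta^4), & e\notin E'.\end{cases} \tag{13}$$

Using (8) for the arms of $E'$ in (11), we obtain

$$\xi_t\ge\Phi(x,\zeta_t)-\tilde O(\theta^{5/2}).$$

Together with (10), this gives $\tfrac23(x-t)^2\le\tfrac13+o(1)$. As $x$ and $t$ are integers, $x=t$.

*(v) A subset that hits a target has a realization.* Let $w(I)=t$ be a target, and use its root terminal. For $e\ne e_0$, prescribe

$$y_e=\bar y_e+\frac{\theta^2}{6N\tau_e}+\begin{cases}\|\bar\Delta_e\|^2/(2\ell_e), & e\in E',\\ 0, & e\notin E'.\end{cases}$$

These values determine the hub displacements, and (11) determines $y_{e_0}$. There are at most $N$ arms, so

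$$y_{e_0}\ge\tfrac12\|\bar\Delta_{e_0}\|^2+\tfrac16\theta^2 .$$

Estimate (12) holds for these values, and hence so do the displacement bounds and (13). Each arm has a margin of at least $\theta^2/(6N\tau_e)$, whereas the errors in (8) and Lemma 5.1 are $\tilde O(\theta^{5/2})/\tau_e$. All paths therefore exist, and $I$ has a realization.

The proposition now follows from Proposition 4.1. ∎

### 5.4 Kernels and edge elimination

**Theorem 5.4.** *Assume $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$, and let $0<\gamma\le1$. No polynomial-time algorithm maps every instance of the planar decision problem to $p^{1-\gamma}(k+B)^{O(1)}$ bits that determine the answer. In particular, the problem has no kernel of size polynomial in $k$, or even in $k+B$.*

*Proof.* We use the NP-complete problem Exact Cover by 3-Sets. Encode an instance on $\{1,\dots,a\}$ by the incidence vector of its family of triples.

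We define a list of integers that depends only on $a$. They have one digit for each element and one for each of the $\binom a3$ triples, in a base large enough to exclude carries. Each triple contributes two integers. The first has a $1$ in the digit of the triple only. The second also has a $1$ in the digits of its three elements.

The target of a family has a $1$ in every element digit and in the digit of every triple of the family. All its other digits are zero. This target is a subset sum exactly when the family contains an exact cover.

Given $r$ families, apply Proposition 5.3 to their targets. The resulting instance is positive exactly when at least one family has an exact cover. It has $k,B\le a^{O(1)}$ and $p\le r+a^{O(1)}$.

If $r$ is a sufficiently large fixed power of $a$, the assumed algorithm outputs $r^{1-\gamma}a^{O(1)}=O(r)$ bits. Theorem 2.3 then places an NP-complete problem in $\mathsf{coNP}/\mathrm{poly}$. ∎

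Consider a set of candidate edges on the terminals and $k$ labeled Steiner points. Call it *valid* if it contains the edges of some optimal tree. The formulations of Braun et al. [2026] require a valid set.

**Corollary 5.5.** *Assume $\mathsf{NP}\not\subseteq\mathsf{coNP}/\mathrm{poly}$, and let $0<\gamma\le1$. No polynomial-time algorithm always returns a valid candidate set with at most $p^{1-\gamma}k^{O(1)}$ Steiner-incident edges, even in the plane.*

*Proof.* Scale so that $L=1$. Given such a set, write down $k$, $c$, and the coordinates and cluster number of every terminal on a Steiner-incident candidate edge. By Lemma 3.1 we may assume $c\le6k$, so this takes $p^{1-\gamma}(k+B)^{O(1)}$ bits.

We have $L^\star_{\le k}\le1$ exactly when some network with at most $k$ Steiner points uses only the listed terminals. The list therefore determines the answer, contradicting Theorem 5.4. ∎

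## 6 Conclusion

We have established three facts about the planar EBSTP.

1. It can be solved exactly in $2^{O(k)}\,p\,B^{O(1)}$ bit operations, and hence in polynomial time whenever $k=O(\log p)$.
2. The dependence on $k$ cannot be made subexponential unless the same is possible for Subset Sum.
3. Unless $\mathsf{NP}\subseteq\mathsf{coNP}/\mathrm{poly}$, it has no polynomial kernel, and polynomial-time preprocessing cannot reduce its Steiner-incident edges to $p^{1-\gamma}k^{O(1)}$.

The constant in the exponent of the algorithm is large, and we make no claim about its practical speed. The lower bounds concern the worst case, so they do not exclude elimination rules that work well on typical data.

These results leave two natural questions.

- Our hard instances use exponentially small displacements. Is there a polynomial kernel when the terminals lie on a grid of polynomial size?
- Lemma 3.1 gives a hypergraph formulation of the decision problem on at most $6k$ clusters. Can its hyperedges be generated on demand, so that the method competes with the conic formulations of Braun et al. [2026]?

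## References

S. W. Bae, C. Lee and S. Choi. On exact solutions to the Euclidean bottleneck Steiner tree problem. *Information Processing Letters* 110, 2010.

S. W. Bae, S. Choi, C. Lee and S. Tanigawa. Exact algorithms for the bottleneck Steiner tree problem. *Algorithmica* 61, 2011.

S. Bandyapadhyay, W. Lochet, D. Lokshtanov, S. Saurabh and J. Xue. Euclidean bottleneck Steiner tree is fixed-parameter tractable. *SODA*, 2024. arXiv:2312.01589.

S. Basu, R. Pollack and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer, 2006.

S. Bhore, S. Kisfaludi-Bak, D. Marx and S. Odak. Parameterized tractability of Euclidean $k$-Steiner tree. arXiv:2612.24457, 2026.

H. L. Bodlaender, R. G. Downey, M. R. Fellows and D. Hermelin. On problems without polynomial kernels. *Journal of Computer and System Sciences* 75, 2009.

G. P. Braun, M. Fampa, N. Maculan and R. V. Pinto. Mixed-integer second-order cone formulations for the Euclidean bottleneck Steiner tree problem in $\mathbb R^d$. arXiv:2611.05733, 2026.

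H. Dell and D. van Melkebeek. Satisfiability allows no nontrivial sparsification unless the polynomial-time hierarchy collapses. *Journal of the ACM* 61, 2014.

L. Fortnow and R. Santhanam. Infeasibility of instance compression and succinct PCPs for NP. *Journal of Computer and System Sciences* 77, 2011.

E. N. Gilbert and H. O. Pollak. Steiner minimal trees. *SIAM Journal on Applied Mathematics* 16, 1968.

K. Kedem, R. Livne, J. Pach and M. Sharir. On the union of Jordan regions and collision-free translational motion amidst polygonal obstacles. *Discrete & Computational Geometry* 1, 1986.

M. Pilipczuk, M. Pilipczuk, P. Sankowski and E. J. van Leeuwen. Network sparsification for Steiner problems on planar and bounded-genus graphs. *ACM Transactions on Algorithms* 14, 2018.

J. H. Rubinstein, D. A. Thomas and N. C. Wormald. Steiner trees for terminals constrained to curves. *SIAM Journal on Discrete Mathematics* 10, 1997.

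M. Sarrafzadeh and C. K. Wong. Bottleneck Steiner trees in the plane. *IEEE Transactions on Computers* 41, 1992.

L. Wang and D.-Z. Du. Approximations for a bottleneck Steiner tree problem. *Algorithmica* 32, 2002.

E. Woo and D. Shin. Exact algorithms for minimum Steiner point trees. arXiv:2608.00795, 2026.
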